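\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}[remark]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lsc}{\lambda_{\mathrm{sc}}}
\newcommand{\Fsc}{F_{\mathrm{sc}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The limit shape of a random polynomial quantile function}
\author{Claude}
\date{Autonomous unpublished manuscript}

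\begin{document}
\maketitle

\begin{abstract}
This paper determines the typical shape of a nondecreasing polynomial of large degree $d$ in the normal quantile function. \citet{BLMO} use such functions to encode CT scans, and then reduce each of them to a mean and a scale. Let $U_d$ be uniformly distributed among those with mean $0$ and scale $1$. It is shown that $\sqrt{d/2}\,U_d(p)$ converges to $\mathrm{erfi}(\mathrm{erf}^{-1}(2p-1))$, with Gaussian fluctuations of order $d^{-1/4}$. The scale of $U_d$ is spread over the normal scores according to the semicircle law on $[-\sqrt{2d},\sqrt{2d}]$, with Brownian bridge fluctuations and a large deviation principle. Consequently, the empirical quantile function of $N$ observations recovers the scale if and only if $\liminf (\log N)/d\geq 1$. These results follow from a nonasymptotic volume formula for the cone of nonnegative polynomials, whose error is of order $\log^2 d$ for test functions of bounded variation.
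\end{abstract}

\noindent\textbf{Keywords:} Dirichlet process, large deviations, limit shape, loop equation, monotone polynomial, nonnegative polynomial, quantile function, semicircle law.

\section{Introduction}\label{sec:intro}

Quantile functions are a convenient way to handle observations that are themselves distributions. Sums and positive multiples of them are again quantile functions, so linear models can be written for them directly. In a study of paired pulmonary CT scans, \citet{BLMO} encode each scan by an element of $\mathcal{Q}_d^2$, the set of nondecreasing polynomials of degree at most $d$ in the standard normal quantile function $\Phi^{-1}$. Polynomial transforms of this kind have long served to generate non-normal data \citep{Fleishman}. The regression model of \citet{BLMO} is developed for $d=1$. A quantile function then reduces to a mean and a scale, and the error on the scale is taken to be exponential.

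When $d$ is larger, the elements of $\mathcal{Q}_d^2$ that share a given mean and scale form a convex body. What does a typical point of this body look like? The answer describes what the reduction to $d=1$ discards. It also describes the degree-$d$ version of the exponential error, which is a uniform point of the body multiplied by an independent gamma variable.

The present study answers the question as $d\to\infty$. The derivative of the random polynomial, weighted by the normal density, turns out to behave like a Dirichlet process whose base measure is a semicircle of mass $d$. The comparison is precise enough to give a limit shape, two functional central limit theorems and a large deviation principle.

The closest earlier work concerns moment spaces, which are dual to cones of nonnegative polynomials. \citet{CKS} proved that a uniformly random moment sequence on $[0,1]$ has Gaussian fluctuations around the moments of the arcsine law. \citet{GL} obtained its large deviations, with a reversed Kullback--Leibler divergence as rate function. On the real line the semicircle law takes the place of the arcsine law \citep{DN,DTV}, and a related rate function governs spectral measures of random matrices \citep{GNR}. These results use parametrizations by independent variables, such as canonical moments. Duality does not carry one uniform law to the other, and no such parametrization appears to be known for the body studied here.

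General results on convex bodies do not settle the question either. The central limit theorem of \citet{Klartag} applies to most directions once the mean and covariance are known, and that of \citet{GV} concerns sections of an orthant. Random polynomials with constrained or dependent coefficients have been studied by \citet{FZ}, \citet{SY} and \citet{FS}, among others, but with a focus on their zeros. No law of large numbers for the values of a uniformly random nonnegative polynomial seems to have been established. The proof given here adapts the loop equations of random matrix theory \citep{Johansson,AHM} to the complex zeros of the polynomial.

Section~\ref{sec:objects} defines the random quantile function. Section~\ref{sec:results} states the volume formula and the limit theorems. Section~\ref{sec:application} applies them to the estimation of the scale from a finite sample, and Section~\ref{sec:discussion} discusses their scope. The proofs are collected in Sections~\ref{sec:proof.main} and~\ref{sec:proof.other}.

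\section{Polynomial quantile functions}\label{sec:objects}

\subsection{The scale measure}

A nonconstant nondecreasing polynomial has odd degree, so it is assumed throughout that $d=2m+1\geq 3$. Let $\phi$ be the standard normal density, and write $\lambda(f)$ for $\int f\,\rd\lambda$. The $\mathcal{L}^2([0,1])$ projection of a quantile function $q$ onto $\mathcal{Q}_1^2$ is $\mu_q+\sigma_q\Phi^{-1}$, where
\[
\mu_q=\int_0^1 q(p)\,\rd p,\qquad \sigma_q=\int_0^1 q(p)\Phi^{-1}(p)\,\rd p .
\]
For $q\in\mathcal{Q}_d^2$, the derivative $P_q=(q\circ\Phi)'$ belongs to the $d$-dimensional cone $\K$ of polynomials of degree at most $2m$ that are nonnegative on $\R$.

\begin{definition}
The \emph{scale measure} of $q\in\mathcal{Q}_d^2$ is $\nu_q(\rd x)=P_q(x)\phi(x)\,\rd x$.
\end{definition}

Integration by parts gives $\nu_q(\R)=\sigma_q$. Thus $\nu_q$ records how much of the scale is contributed by each normal score $x=\Phi^{-1}(p)$.

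\subsection{From the uniform law to quantile errors}

The set $\mathcal{F}_d=\{q\in\mathcal{Q}_d^2:\mu_q=0,\ \sigma_q=1\}$ consists of the elements of $\mathcal{Q}_d^2$ that project to $\Phi^{-1}$. It is compact, convex and of dimension $d-1$.

\begin{definition}
Let $U_d$ be uniformly distributed on $\mathcal{F}_d$, with respect to Lebesgue measure on the coefficients. Let $G_d\sim\mathcal{G}\mathrm{amma}(d,1)$ be independent of $U_d$, and set $E_d=G_dU_d$.
\end{definition}

The law of $U_d$ does not depend on the polynomial basis. By polar coordinates, $P_{E_d}$ has density proportional to $\exp(-\int P\phi)$ on $\K$.

\begin{remark}\label{rem:QNE}
Let $A_0$ be a centered normal variable independent of $E_d$, and let $\beta>0$. For $d=1$, the random quantile function $A_0+(\beta/d)E_d$ is the quantile normal-exponential error of \citet{BLMO}. For every $d$, its expected scale is $\beta$. It also retains the lack of memory on which their analysis of residuals rests: for $v\in\K$, the law of $P_{E_d}-v$ given $P_{E_d}-v\in\K$ is the law of $P_{E_d}$.
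\end{remark}

\section{Limit theorems for a random quantile function}\label{sec:results}

\subsection{A volume formula}

Let $V(h)$ denote the total variation of $h:\R\to\R$. When $V(h)<\infty$, define
\[
\Z(h)=\int_{\K}\exp\Big(-\int Pe^h\phi\Big)\,\rd P
=d!\ \mathrm{vol}\Big\{P\in\K:\int Pe^h\phi\leq 1\Big\}.
\]
This is the characteristic function of the cone $\K$, whose logarithm gives the universal barrier of the dual cone \citep{Guler}. Integrating out $G_d$ shows that
\[
\Z(h)/\Z(0)=\EE\big[\nu_{U_d}(e^h)^{-d}\big].
\]
Finally, consider the semicircle of total mass $d$,
\[
\rho_d(\rd x)=\frac{1}{\pi}\sqrt{(2d-x^2)_+}\,\rd x .
\]

\begin{theorem}[Volume formula]\label{thm:main}
There is an absolute constant $C$ such that, for every odd $d\geq3$ and every $h$ with $V=V(h)<\infty$,
\[
\Big|\log\EE\big[\nu_{U_d}(e^h)^{-d}\big]+\rho_d(h)\Big|\leq C\,V(1+V)(V+\log d)^2 .
\]
\end{theorem}

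\begin{remark}
If $\nu_{U_d}$ is replaced by a Dirichlet process with base measure $\rho_d$, the left-hand side vanishes, by the identity of \citet{CR}. Two features of the bound are used below. It is unchanged when $h$ is dilated or translated, so it applies on short intervals and at the edges of the semicircle. It is also linear in $V$ for small $V$, so it determines the fluctuations.
\end{remark}

\subsection{The semicircle law}

Let $\lambda_d$ be the image of $\nu_{U_d}$ under $x\mapsto x/\sqrt{2d}$. Let $\lsc$ be the probability measure with density $(2/\pi)\sqrt{1-t^2}$ on $[-1,1]$, and let $\Fsc$ be its distribution function. The Kullback--Leibler divergence is denoted by $\mathrm{KL}$.

\begin{theorem}[Distribution of the scale]\label{thm:semicircle}
The following statements hold as $d\to\infty$.
\begin{enumerate}
\item[(i)] With $\mathbb{B}$ a standard Brownian bridge, one has, in $C([-\infty,\infty])$,
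\[
\sqrt{d}\,\big\{\lambda_d((-\infty,t])-\Fsc(t)\big\}\ \stackrel{\mathrm{law}}{\longrightarrow}\ \mathbb{B}(\Fsc(t)).
\]
\item[(ii)] For the weak topology, $\lambda_d$ satisfies a large deviation principle with speed $d$ and good rate function
\[
\mathcal{I}(\lambda)=
\begin{cases}
\mathrm{KL}(\lsc\,\|\,\lambda), &\mbox{if } \lambda([-1,1])=1,\\
\infty, &\mbox{otherwise}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Almost all of the scale therefore comes from normal scores of order $\sqrt d$, that is, from quantile levels exponentially close to $0$ or $1$.

\subsection{The limit shape}

Fixed quantile levels correspond to a vanishing fraction of the semicircle, so they require a separate statement. Define
\[
q_\infty(p)=\frac1\pi\int_0^{\Phi^{-1}(p)}\frac{\rd t}{\phi(t)}=\mathrm{erfi}\big(\mathrm{erf}^{-1}(2p-1)\big),\qquad p\in(0,1),
\]
where $\mathrm{erfi}(x)=(2/\sqrt\pi)\int_0^xe^{t^2}\rd t$.

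\begin{theorem}[Limit shape and fluctuations]\label{thm:shape}
Let $W$ be a two-sided standard Brownian motion. For every $\e\in(0,1/2)$, one has, in $C([\e,1-\e])$ as $d\to\infty$,
\[
(2\pi^2d)^{1/4}\Big\{\sqrt{d/2}\ U_d(p)-q_\infty(p)\Big\}\ \stackrel{\mathrm{law}}{\longrightarrow}\ \int_\R\frac{\Phi(t)-\ind_{\{\Phi(t)>p\}}}{\phi(t)}\,\rd W(t).
\]
In particular, $\sqrt{d/2}\,U_d\to q_\infty$ in probability, locally uniformly on $(0,1)$.
\end{theorem}

Since $q_\infty(\Phi(x))\phi(x)\sim1/(\pi x)$ as $x\to\infty$, the distribution with quantile function $q_\infty$ has no mean. The next result measures the weight of the tails before the limit is taken.

\begin{proposition}\label{prop:variance}
Every $q\in\mathcal{F}_d$ satisfies $\int_0^1q^2\leq3^{d-1}$, and
\[
\log\int_0^1U_d(p)^2\,\rd p=d\log3+O_{\PP}(\log d).
\]
\end{proposition}

\begin{remark}
A typical element of $\mathcal{F}_d$ is thus very far from the standard normal quantile function that summarizes it. Its interquartile range is of order $d^{-1/2}$, while its variance is within a polynomial factor of the largest possible value.
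\end{remark}

\section{Application to estimating the scale from a sample}\label{sec:application}

In \citet{BLMO}, the scale of a scan is computed by projecting the empirical quantile function of its $N$ voxel values onto $\mathcal{Q}_1^2$. To see what this step returns for a typical element of $\mathcal{F}_d$, suppose that, given $U_d$, the observations $X_1,\ldots,X_N$ are iid with quantile function $U_d$. Let $\widehat q$ be their empirical quantile function, and set $\widehat\sigma=\int_0^1\widehat q(p)\Phi^{-1}(p)\,\rd p$. The true scale is $1$.

\begin{theorem}[Fraction of the scale recovered]\label{thm:sample}
As $d\to\infty$ and $N\to\infty$, at arbitrary relative rates,
\[
\frac{\widehat\sigma}{2\Fsc\big(\sqrt{(\log N)/d}\big)-1}\ \longrightarrow\ 1\quad\mbox{in probability}.
\]
In particular, $\widehat\sigma\to1$ in probability if and only if $\liminf(\log N)/d\geq1$.
\end{theorem}

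Although $\mathcal{F}_d$ has only $d-1$ parameters, the projection needs $e^{d+o(d)}$ observations. When $d\sim4\log N$, it recovers about $61\%$ of the scale. The scans of \citet{BLMO} typically contain $3$ to $15$ million voxels, which places the threshold near $d=16$. This number is only indicative, because the theorem is asymptotic and voxel values are dependent.

\begin{remark}\label{rem:tilt}
The results also bear on the choice of an error law in high degree. The scale of the error in Remark~\ref{rem:QNE} tends to $\beta$. Yet its nonconstant part $(\beta/d)E_d(p)$ is only of order $d^{-1/2}$ at a fixed level $p$, and its shape is asymptotically deterministic. An exponential law on the whole cone thus allows for very little variation in shape between patients.
\end{remark}

\section{Discussion}\label{sec:discussion}

A flat distribution on the coefficients of a monotone polynomial may look uninformative. Once the mean and the scale are fixed, however, it selects a single heavy-tailed profile. This should be kept in mind whenever such a distribution is used as an error law or as a prior.

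The analysis has some limitations. The power of the logarithm in Theorem~\ref{thm:main} is not claimed to be optimal. The theorem also does not identify the law of $\nu_{U_d}$ on intervals of bounded $\rho_d$-mass, where a polynomial cannot resemble a Dirichlet process.

Another direction is to replace $\Phi^{-1}$ by a different reference quantile function. By analogy with moment spaces, one may expect the arcsine law for a uniform reference and the Marchenko--Pastur law for an exponential one. Neither case is proved here.

\begin{thebibliography}{99}

\bibitem[Ameur, Hedenmalm and Makarov(2015)]{AHM}
Ameur, Y., Hedenmalm, H. and Makarov, N. (2015). Random normal matrices and Ward identities. \emph{Ann. Probab.} \textbf{43} 1157--1201.

\bibitem[B\'eclin et~al.(2024)]{BLMO}
B\'eclin, M.-F., Lafaye de Micheaux, P., Molinari, N. and Ouimet, F. (2024). A linear regression model for quantile function data applied to paired pulmonary 3d CT scans. Preprint, arXiv:2412.15049.

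\bibitem[Chang, Kemperman and Studden(1993)]{CKS}
Chang, F.-C., Kemperman, J.~H.~B. and Studden, W.~J. (1993). A normal limit theorem for moment sequences. \emph{Ann. Probab.} \textbf{21} 1295--1309.

\bibitem[Cifarelli and Regazzini(1990)]{CR}
Cifarelli, D.~M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} \textbf{18} 429--442.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.

\bibitem[Dette and Nagel(2012)]{DN}
Dette, H. and Nagel, J. (2012). Distributions on unbounded moment spaces and random moment sequences. \emph{Ann. Probab.} \textbf{40} 2690--2704.

\bibitem[Dette, Tomecki and Venker(2018)]{DTV}
Dette, H., Tomecki, D. and Venker, M. (2018). Universality in random moment problems. \emph{Electron. J. Probab.} \textbf{23}. arXiv:1709.02266.

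\bibitem[Feldheim and Sen(2026)]{FS}
Feldheim, O.~N. and Sen, A. (2026). Limiting root distribution of random log-concave polynomials. Preprint, arXiv:2604.07647.

\bibitem[Feng and Zelditch(2011)]{FZ}
Feng, R. and Zelditch, S. (2011). Large deviations for zeros of $P(\varphi)_2$ random polynomials. \emph{J. Stat. Phys.} \textbf{143} 619--635.

\bibitem[Fleishman(1978)]{Fleishman}
Fleishman, A.~I. (1978). A method for simulating non-normal distributions. \emph{Psychometrika} \textbf{43} 521--532.

\bibitem[Gamboa and Lozada-Chang(2004)]{GL}
Gamboa, F. and Lozada-Chang, L.-V. (2004). Large deviations for random power moment problem. \emph{Ann. Probab.} \textbf{32} 2819--2837.

\bibitem[Gamboa, Nagel and Rouault(2016)]{GNR}
Gamboa, F., Nagel, J. and Rouault, A. (2016). Sum rules via large deviations. \emph{J. Funct. Anal.} \textbf{270} 509--559.

\bibitem[Gamboa and Venker(2025)]{GV}
Gamboa, F. and Venker, M. (2025). Limit theorems under several linear constraints. Preprint, arXiv:2503.13361.

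\bibitem[G\"uler(1996)]{Guler}
G\"uler, O. (1996). Barrier functions in interior point methods. \emph{Math. Oper. Res.} \textbf{21} 860--885.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press, Cambridge.

\bibitem[Johansson(1998)]{Johansson}
Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} \textbf{91} 151--204.

\bibitem[Klartag(2007)]{Klartag}
Klartag, B. (2007). A central limit theorem for convex sets. \emph{Invent. Math.} \textbf{168} 91--131.

\bibitem[Pleijel(1963)]{Pleijel}
Pleijel, \AA. (1963). On a theorem by P. Malliavin. \emph{Israel J. Math.} \textbf{1} 166--168.

\bibitem[Sinclair and Yattselev(2015)]{SY}
Sinclair, C.~D. and Yattselev, M.~L. (2015). Root statistics of random polynomials with bounded Mahler measure. \emph{Adv. Math.} \textbf{272} 124--199.

\end{thebibliography}

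\section{Proof of the volume formula}\label{sec:proof.main}

Off the real axis, the random polynomial is within a polynomial factor of a squared Hermite polynomial. A loop equation converts this rough information into a precise estimate of the mean scale measure. That estimate bounds the error in Theorem~\ref{thm:main} in terms of its own square root, which closes the argument.

Below, $C$ denotes an absolute constant that may change from line to line, and $\rho=\rho_d$. Let $\|\cdot\|$ be the norm of $\mathcal{L}^2(\phi)$, and let $H_k$ be the orthonormal Hermite polynomials. Recall that $H_k'=\sqrt kH_{k-1}$ and $H_k''-tH_k'+kH_k=0$. The three-term recurrence gives $\|tp\|\leq2\sqrt{k+1}\,\|p\|$ when $\deg p\leq k$. Every $P\in\K$ can be written as $p_1^2+p_2^2$ with $p_1,p_2$ real of degree at most $m$, so
\begin{equation}\label{eq:moments}
\int t^{2j}P\phi\leq\{4(m+j)\}^j\int P\phi,\qquad j\geq1.
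\end{equation}

Write $\zeta=x+iy$ with $y>0$, and let $B(\zeta,r)$ be the disc with center $\zeta$ and radius $r$. The Stieltjes transform $s(\zeta)=\int(\zeta-t)^{-1}\lambda(\rd t)$ of a finite positive measure on $\R$ satisfies $|\im s(\zeta)|=y\int|\zeta-t|^{-2}\lambda(\rd t)$. Hence
\begin{equation}\label{eq:stieltjes}
\max\Big\{y|s'(\zeta)|,\ \sup_{\xi\in B(\zeta,y/4)}|s(\xi)-s(\zeta)|,\ \frac{\lambda([x-y,x+y])}{2y}\Big\}\leq|\im s(\zeta)|.
\end{equation}
The transform of $\rho$ is $M(\zeta)=\zeta-S(\zeta)$, where $S(\zeta)=\sqrt{\zeta^2-2d}$ and $\im S>0$. One has
\[
|S|\geq y,\qquad|\im M|\leq\min\{|S|,\sqrt{2d}\},
\]
and $y|S(x+iy)|$ increases with $y$. The function $R=2H_m'/H_m$ is the transform of twice the counting measure of the zeros of $H_m$.

Four lemmas precede the proof.

\begin{lemma}\label{lem:hermite}
If $y|S(\zeta)|\geq8$, then, at the point $\zeta$,
\[
|R-M|\leq4/y\leq|S|/2,\qquad|\zeta-R|\geq|S|/2,\qquad|\im R|\leq2|S|.
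\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Hermite's equation reads
\begin{equation}\label{eq:riccati}
R^2/2-\zeta R+R'+d-1=0.
\end{equation}
Put $\Delta=M-R$, so that $\zeta-R=S+\Delta$. Then \eqref{eq:riccati} becomes $\Delta(2S+\Delta)=2-2R'$. By \eqref{eq:stieltjes},
\[
y|R'|\leq|\im R|=\im(S+\Delta)-y,
\]
and thus $|\Delta|\,|2S+\Delta|\leq2|S+\Delta|/y$. If $|\Delta|\leq|S|$, this gives $|\Delta|\leq4/y\leq|S|/2$. On the vertical ray above $\zeta$, the continuous function $|\Delta/S|$ therefore avoids $(1/2,1]$. It tends to $0$ at infinity, so it never exceeds $1/2$. All three claims follow.
\end{proof}

Fix $A\geq1$ and put $L=A+\log d$. For a function $g$ with $|g|\leq A$ and $V(g)\leq A$, set
\[
\nu(\rd t)=P(t)e^{g(t)}\phi(t)\,\rd t,
\]
and let $\PP_g$ be the law on $\K$ with density $e^{-\nu(\R)}/\Z(g)$. Under $\PP_g$, one has $\nu(\R)\sim\mathcal{G}\mathrm{amma}(d,1)$, so the measure $\bar\nu=\EE_g\nu$ has mass $d$. Let $s$ and $\bar s$ be the Stieltjes transforms of $\nu$ and $\bar\nu$. Finally, let $F=P/H_m^2$, which is holomorphic in the upper half-plane and almost surely has simple zeros.

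\begin{lemma}\label{lem:log}
If $\im\xi\geq1/(2d)$, then $\EE_g(\log|F(\xi)|)^2\leq CL^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
The Christoffel--Darboux formula yields
\[
\sum_{k<m}|H_k(\xi)|^2=\frac{\im\{H_m(\xi)\overline{H_m'(\xi)}\}}{\im\xi}\leq\frac{m|H_m(\xi)|^2}{(\im\xi)^2}.
\]
Writing $P=p_1^2+p_2^2$ and applying the Cauchy--Schwarz inequality to the Hermite expansions of $p_1$ and $p_2$, one obtains
\[
|F(\xi)|\leq(1+4md^2)\int P\phi\leq(1+4md^2)e^A\nu(\R).
\]
This controls the positive part of $\log|F(\xi)|$.

For the negative part, write $P=P_0+\tau H_m^2$, with $P_0$ in a fixed hyperplane complementary to $H_m^2$. Given $P_0$, the values of $\tau$ for which $P\in\K$ form a half-line $[\tau_0,\infty)$, and $\tau-\tau_0$ is exponential with rate $\int H_m^2e^g\phi\leq e^A$. Since $F(\xi)=P_0(\xi)/H_m(\xi)^2+\tau$, it follows that $\PP_g(|F(\xi)|\leq\e)\leq2e^A\e$ for all $\e>0$. The two bounds prove the lemma.
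\end{proof}

Let $\chi$ be a smooth probability density on $B(\zeta,y/4)$, obtained from a fixed radial density by translation and dilation. Denote area measure by $\rd^2\xi$ and the Wirtinger derivative $\partial/\partial z$ by $\partial$. The function
\[
u(z)=\int\frac{\chi(\xi)}{\xi-z}\,\rd^2\xi
\]
is smooth and bounded, with bounded gradient. It satisfies
\begin{equation}\label{eq:u}
\frac{u(z)-u(z')}{z-z'}=\int\frac{\chi(\xi)\,\rd^2\xi}{(\xi-z)(\xi-z')},\qquad\partial u(z)=\int\frac{\partial\chi(\xi)}{\xi-z}\,\rd^2\xi.
\end{equation}

\begin{lemma}\label{lem:disc}
Let $\Xi=1+y^{-2}\int_{B(\zeta,y/2)}\big|\log|F|\big|\,\rd^2\xi$. Almost surely,
\[
\int(\chi+y|\partial\chi|)\Big|\frac{F'}{F}\Big|\,\rd^2\xi\leq\frac{C\,\Xi}{y},\qquad\Big|\int\chi\frac{F''}{F}\,\rd^2\xi\Big|\leq\frac{C\,\Xi^2}{y^2}.
\]
Moreover, $\EE_g\Xi^2\leq CL^2$ if $y\geq1/d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
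The last claim follows from Lemma~\ref{lem:log} and Jensen's inequality. For the others, rescale $B(\zeta,y/2)$ to $B(0,2)$. The Laplacian of $\log|F|$ is $2\pi$ times the counting measure of the zeros of $F$. Testing it against a fixed cutoff function shows that $F$ has at most $C\Xi$ zeros $a_j$ in $B(0,3/2)$. On that disc, $\log|F(\xi)|-\sum_j\log|\xi-a_j|$ is harmonic and has $\mathcal{L}^1$ norm at most $C\Xi$. By interior estimates for harmonic functions,
\[
\frac{F'}{F}=\sum_j\frac{1}{\xi-a_j}+\omega,\qquad\mbox{with }|\omega|+|\omega'|\leq C\Xi\mbox{ on }B(0,1).
\]
This proves the first bound. Furthermore,
\[
\frac{F''}{F}=\sum_{j\neq k}\frac{1}{(\xi-a_j)(\xi-a_k)}+2\omega\sum_j\frac{1}{\xi-a_j}+\omega^2+\omega'.
\]
By \eqref{eq:u}, the integral against $\chi$ of each term in the first sum is bounded by the Lipschitz constant of $u$. The second bound follows.
\end{proof}

\begin{lemma}[Loop equation]\label{lem:loop}
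If $g$ is Lipschitz and $y\geq1/d$, then
\begin{equation}\label{eq:loop}
\begin{aligned}
\{\zeta-R(\zeta)\}\{\bar s(\zeta)-R(\zeta)\}
&=1-\frac{R'(\zeta)}{2}-\bar s'(\zeta)+\int\frac{g'(t)}{\zeta-t}\,\bar\nu(\rd t)\\
&\quad-\EE_g\int\Big[\chi\,(R-s)\frac{F'}{F}+\chi\frac{F''}{2F}+\partial\chi\,\frac{F'}{F}\Big]\rd^2\xi .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Almost every $P\in\K$ equals $\alpha\prod_{j=1}^{2m}(t-z_j)$, where $\alpha>0$, the points $z_1,\ldots,z_m$ are distinct and lie in the upper half-plane, and $z_{m+j}=\bar z_j$. By the classical Jacobian of the map from roots to coefficients, $\rd P$ is a constant multiple of
\[
\alpha^{2m}\prod_{1\leq j<k\leq2m}|z_j-z_k|\ \rd\alpha\,\rd^2z_1\cdots\rd^2z_m .
\]

Let $v:\mathbb{C}\to\mathbb{C}$ be smooth and bounded, with bounded gradient, and assume first that $v(\bar z)=\overline{v(z)}$. For small real $\e$, the map $z\mapsto z+\e v(z)$ is a diffeomorphism of the upper half-plane with Jacobian $1+\e\{\partial v(z)+\partial v(\bar z)\}+O(\e^2)$. Applying it to every zero in the integral $\Z(g)$ and differentiating at $\e=0$ gives
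\begin{equation}\label{eq:ward}
\EE_g\bigg[\frac12\sum_{j\neq k}\frac{v(z_j)-v(z_k)}{z_j-z_k}+\sum_j\partial v(z_j)+\int\sum_j\frac{v(z_j)}{t-z_j}\,\nu(\rd t)\bigg]=0,
\end{equation}
where the indices run from $1$ to $2m$. To justify the differentiation, note that, for fixed $d$ and $g$, the mass $\nu(\R)$ is comparable to $\alpha\prod_j(1+|z_j|)$, and that this quantity changes by a bounded factor under the map. The $\e$-derivative of the integrand is therefore dominated, with respect to $\rd P$, by a multiple of $\{1+\nu(\R)\}e^{-c\nu(\R)}$ for some $c>0$. Identity \eqref{eq:ward} is complex linear in $v$, and every $v$ is of the form $v_1+iv_2$ with $v_1,v_2$ symmetric as above. Hence \eqref{eq:ward} holds for $v=u$.

By \eqref{eq:u}, the first two terms in \eqref{eq:ward} are then $\int\chi P''/(2P)\,\rd^2\xi$ and $\int\partial\chi\,P'/P\,\rd^2\xi$. For the third, partial fractions and an integration by parts in $t$ yield
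\[
\begin{aligned}
\int\sum_j\frac{\nu(\rd t)}{(\xi-z_j)(t-z_j)}
&=\int\frac{P'(t)e^{g(t)}\phi(t)}{\xi-t}\,\rd t-\frac{P'(\xi)}{P(\xi)}s(\xi)\\
&=\Big\{\xi-\frac{P'(\xi)}{P(\xi)}\Big\}s(\xi)+s'(\xi)-\nu(\R)-\int\frac{g'(t)}{\xi-t}\,\nu(\rd t).
\end{aligned}
\]
Now substitute
\[
\frac{P'}{P}=R+\frac{F'}{F},\qquad\frac{P''}{P}=R^2+R'+2R\frac{F'}{F}+\frac{F''}{F}.
\]
The terms that contain $F$ form the expectation in \eqref{eq:loop}, and they are integrable by Lemma~\ref{lem:disc}. The other terms are holomorphic in $\xi$. By the mean value property and the identity $\int\partial\chi\,R\,\rd^2\xi=-R'(\zeta)$, they contribute
\[
\frac{R^2-R'}{2}+(\zeta-R)\bar s+\bar s'-d-\int\frac{g'(t)}{\zeta-t}\,\bar\nu(\rd t),
\]
evaluated at $\zeta$. Finally, \eqref{eq:riccati} gives $(R^2-R')/2-d=-(\zeta-R)R+R'/2-1$, and \eqref{eq:loop} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
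The quantity to be bounded is
\[
\Psi(h)=\log\Z(h)-\log\Z(0)+\rho(h).
\]
It does not change when a constant is added to $h$ or when $h$ is modified on a null set. One may thus assume that $h(t)=\int\ind_{\{t>x\}}\,\theta(\rd x)$ for a signed measure $\theta=\theta_+-\theta_-$ with $|\theta|(\R)\leq V(h)$. Then $|h|\leq V(h)$, which gives the crude bound
\[
\mathcal{D}(A):=\sup\{|\Psi(h)|:V(h)\leq A\}\leq2Ad.
\]
Fix $A\geq1$ and $h$ with $V(h)\leq A$, and set
\[
D=1+\mathcal{D}(A+1),\qquad\Lambda=8L\sqrt D,\qquad\Theta=1+D/\Lambda.
\]
Let $\ell(x)$ be the smallest $y\geq1/d$ such that $y|S(x+iy)|\geq\Lambda$, and let $I_x=[x-\ell(x),x+\ell(x)]$. The function $\ell$ is continuous. Using $|\im M|\leq|S|$ if $\ell(x)>1/d$, and $|\im M|\leq\sqrt{2d}$ otherwise, one finds
\begin{equation}\label{eq:scale}
\ell(x)\,|\im M(x+i\ell(x))|\leq\Lambda,\qquad\rho(I_x)\leq2\Lambda.
\end{equation}

\smallskip\noindent\emph{Step 1: concentration.}
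Let $|g|\leq A$ and $V(g)\leq A$. If $|f|\leq1/2$ and $V(f)\leq1/2$, then $\EE_ge^{\nu(f)}=\Z(g+\log(1-f))/\Z(g)$, that is,
\begin{equation}\label{eq:mgf}
\log\EE_ge^{\nu(f)-\rho(f)}=\rho\big(-\log(1-f)-f\big)+\Psi\big(g+\log(1-f)\big)-\Psi(g).
\end{equation}
Since $V(\log(1-f))\leq1$, the right-hand side is at most $\rho(f^2)+2D$. The same holds for $-f$, so that
\[
\big(\EE_g|\nu(f)-\rho(f)|^2\big)^{1/2}\leq C\{\rho(f^2)+D\}.
\]
Apply this to $f=\ind_{I_x}/4$, and to the real and imaginary parts of $y/\{4(\zeta-t)\}$, for which $\rho(f^2)\leq y|\im M|\leq y|S|$. For all $x$ and all $y\geq\ell(x)$, one obtains
\begin{equation}\label{eq:concentration}
\bar\nu(I_x)\leq C\Theta\Lambda,\qquad\big(\EE_g|s(\zeta)-M(\zeta)|^2\big)^{1/2}\leq C\Theta|S(\zeta)|.
\end{equation}

\smallskip\noindent\emph{Step 2: smoothing.}
Let $r_x^+$ be the continuous function that rises linearly from $0$ to $1$ on $[x-\ell(x),x]$ and is constant on either side. Define $r_x^-$ in the same way on $[x,x+\ell(x)]$, and put
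\[
h^\pm=\int r_x^\pm\,\theta_+(\rd x)-\int r_x^\mp\,\theta_-(\rd x).
\]
These functions are Lipschitz, with $|h^\pm|\leq A$, $V(h^\pm)\leq A$ and $h^-\leq h\leq h^+$. Moreover,
\begin{equation}\label{eq:smoothing}
|h^\pm-h|\leq\int\ind_{I_x}\,|\theta|(\rd x),\qquad|(h^\pm)'|\leq\int\frac{\ind_{I_x}}{\ell(x)}\,|\theta|(\rd x).
\end{equation}
From now on, $g=bh^\pm$ with $b\in[0,1]$.

\smallskip\noindent\emph{Step 3: the mean Stieltjes transform.}
The claim is that
\begin{equation}\label{eq:local}
|\bar s(\zeta)-M(\zeta)|\leq CL\Theta/y\qquad\mbox{whenever }y\geq\ell(x).
\end{equation}
Here $y|S|\geq\Lambda\geq8L$, where $S=S(\zeta)$. By Lemma~\ref{lem:hermite}, it suffices to bound each term on the right-hand side of \eqref{eq:loop} by $CL\Theta|S|/y$.

The first three terms are at most $C\Theta|S|/y$, by the inequality $|S|\geq y$, \eqref{eq:stieltjes}, Lemma~\ref{lem:hermite} and \eqref{eq:concentration}.

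For the fourth term, let $x'\in\R$, and let $r\geq y$ be the distance from $\zeta$ to $I_{x'}$. Then
\[
\Lambda/\ell(x')\leq4|S|\,r/y.
\]
Indeed, if $\ell(x')\geq y$, the left-hand side is at most $\Lambda/y\leq|S|$. Otherwise, the point $\zeta'=x'+i\ell(x')$ satisfies $|\zeta'-\zeta|\leq3r$. This implies $|\zeta'\pm\sqrt{2d}|\leq(4r/y)|\zeta\pm\sqrt{2d}|$, and so $\Lambda/\ell(x')\leq|S(\zeta')|\leq4|S|r/y$. Together with \eqref{eq:concentration} and \eqref{eq:smoothing}, this gives
\[
\int\frac{|g'(t)|}{|\zeta-t|}\,\bar\nu(\rd t)\leq\int\frac{\bar\nu(I_{x'})}{\ell(x')\,\mathrm{dist}(\zeta,I_{x'})}\,|\theta|(\rd x')\leq\frac{CA\Theta|S|}{y}.
\]

For the last term, \eqref{eq:stieltjes} and Lemma~\ref{lem:hermite} show that $|R-s|\leq4|S|+2|s(\zeta)-M(\zeta)|$ on the support of $\chi$. By Lemma~\ref{lem:disc}, \eqref{eq:concentration} and the Cauchy--Schwarz inequality, the expectation in \eqref{eq:loop} has modulus at most $CL\Theta|S|/y+CL^2/y^2$. Since $L/y\leq|S|$, this proves \eqref{eq:local}.

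\smallskip\noindent\emph{Step 4: the mean measure.}
By \eqref{eq:moments}, one has $\int|t|\,\bar\nu(\rd t)\leq Ce^{2A}d^{3/2}$. The measures $\bar\nu$ and $\rho$ have equal mass, and $|(\zeta-t)^{-1}-\zeta^{-1}|\leq|t|/y^2$. Hence $|\bar s-M|\leq Ce^{2A}d^{3/2}/y^2$. Using this bound for $y\geq e^{2A}d^{3/2}$, and \eqref{eq:local} for smaller $y\geq\ell(x)\geq1/d$, one gets
\begin{equation}\label{eq:ray}
\int_{\ell(x)}^\infty|\bar s(x+iy)-M(x+iy)|\,\rd y\leq CL^2\Theta.
\end{equation}
The following version of the inversion formula of \citet{Pleijel} is now used. For a finite positive measure $\lambda$ with transform $s_\lambda$, and any $\ell>0$,
\[
\bigg|\frac\pi2\int\mathrm{sgn}(x-t)\,\lambda(\rd t)-\int_\ell^\infty\re s_\lambda(x+iy)\,\rd y-\ell\re s_\lambda(x+i\ell)\bigg|\leq C\ell\,|\im s_\lambda(x+i\ell)|.
\]
It is obtained by integrating the elementary inequality
\[
\Big|\frac\pi2\,\mathrm{sgn}(w)-\arctan w-\frac{w}{1+w^2}\Big|\leq\frac{C}{1+w^2}
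\]
at $w=(x-t)/\ell$. Apply it to $\bar\nu$ and to $\rho$ with $\ell=\ell(x)$, and subtract. In view of \eqref{eq:stieltjes}, \eqref{eq:scale}, \eqref{eq:local} and \eqref{eq:ray}, one has, for every $x$,
\begin{equation}\label{eq:kolmogorov}
|(\bar\nu-\rho)((x,\infty))|+\bar\nu(I_x)\leq C(L^2\Theta+\Lambda)\leq C(L^2+L\sqrt D).
\end{equation}

\smallskip\noindent\emph{Step 5: closing the estimate.}
Integrating \eqref{eq:kolmogorov} against $|\theta|$ and using \eqref{eq:smoothing} gives
\[
|\bar\nu(h^\pm)-\rho(h)|\leq CV(h)(L^2+L\sqrt D).
\]
The derivative of $b\mapsto\log\Z(bh^\pm)$ is $-\bar\nu(h^\pm)$, and $\Z(h^+)\leq\Z(h)\leq\Z(h^-)$. Integration over $b\in[0,1]$ therefore yields
\[
|\Psi(h)|\leq CV(h)(L^2+L\sqrt D).
\]
Let $\gamma=\sup_{A\geq1}\mathcal{D}(A)/\{A^2(A+\log d)^2\}$, which is finite by the crude bound. Then $\sqrt D\leq(1+4\sqrt\gamma)AL$, so that
\[
|\Psi(h)|\leq C(1+\sqrt\gamma)\,V(h)AL^2\qquad\mbox{whenever }A\geq\max\{1,V(h)\}.
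\]
Taking the supremum over $h$ and $A$ shows that $\gamma\leq C(1+\sqrt\gamma)$. Hence $\gamma$ is bounded by an absolute constant, and the choice $A=1+V(h)$ proves the theorem.
\end{proof}

\section{Proofs of the other results stated in Sections~\ref{sec:results} and~\ref{sec:application}}\label{sec:proof.other}

In this section, $\nu=\nu_{E_d}=G_d\,\nu_{U_d}$ and $Y=\nu-\rho$. The consequences of Theorem~\ref{thm:main} that are needed are gathered in one lemma.

\begin{lemma}\label{lem:Y}
\begin{enumerate}
\item[(a)] Suppose that $\sup|f_d|+V(f_d)$ is bounded, $v_d/\log^4d\to\infty$ and $\rho(f_d^2)/v_d\to\tau^2$. Then $Y(f_d)/\sqrt{v_d}$ converges in law to $\mathcal{N}(0,\tau^2)$.
\item[(b)] For every interval $J$, one has $\EE\exp\big[|Y(J)|/\{\sqrt{\rho(J)}+4\log^2d\}\big]\leq C$.
\item[(c)] For every interval $J_0$ with $\rho(J_0)>0$ and every integer $k\geq0$,
\[
\EE\sup_J|Y(J)|\leq C(k+1)2^{-k/2}\sqrt{\rho(J_0)}+C\log^4d,
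\]
where the supremum is over the intervals $J\subseteq J_0$ with $\rho(J)\leq2^{-k}\rho(J_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
If $|f|\leq1/2$ and $V(f)\leq1/2$, then \eqref{eq:mgf} with $g=0$ and Theorem~\ref{thm:main} give
\[
\log\EE e^{Y(f)}=\tfrac12\rho(f^2)\{1+O(\sup|f|)\}+O(V(f)\log^2d).
\]
Taking $f=tf_d/\sqrt{v_d}$ for fixed $t\in\R$ proves (a). Taking $f=\pm\ind_J/\{\sqrt{\rho(J)}+4\log^2d\}$ proves (b).

For (c), consider nested partitions of $J_0$ into $2^j$ intervals of equal $\rho$-mass, for $0\leq j\leq n=\lceil\log_2d\rceil$. Let $Y_j^\star$ be the maximum of $|Y|$ over the intervals of level $j$. By (b),
\[
\EE Y_j^\star\leq C(j+1)\{2^{-j/2}\sqrt{\rho(J_0)}+\log^2d\}.
\]
An interval $J$ as in (c) is a disjoint union of at most two intervals from each level $k\leq j\leq n$, and of at most two remainders. Each remainder lies in an interval of level $n$, whose $\rho$-mass is at most $1$. Since $\nu$ is positive, $|Y|\leq Y_n^\star+1$ on a remainder. Summing over the levels proves (c).
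\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semicircle}]
(i) Let $Y_d(t)=Y((-\infty,t\sqrt{2d}])/\sqrt d$. By Lemma~\ref{lem:Y}(a) with $v_d=d$ and the Cram\'er--Wold device, the finite-dimensional laws of $Y_d$ converge to those of $W\circ\Fsc$. Lemma~\ref{lem:Y}(c) with $J_0=\R$ gives tightness. Since $G_d=d+Y(\R)$, the process in the statement equals
\[
(d/G_d)\{Y_d(t)-\Fsc(t)Y_d(\infty)\}.
\]
As $G_d/d\to1$ in probability, (i) follows.

(ii) Let $\mathcal{H}$ be the set of continuous functions of bounded variation on $\R$. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:ldp}
\EE\big[\lambda_d(e^h)^{-d}\big]=e^{-d\lsc(h)+o(d)},\qquad h\in\mathcal{H}.
\end{equation}
For a probability measure $\lambda$ and $\e>0$, Markov's inequality gives
\[
\PP\big(\lambda_d(e^h)<e^\e\lambda(e^h)\big)\leq\exp\big[-d\{\lsc(h)-\log\lambda(e^h)-\e\}+o(d)\big],
\]
and the event on the left says that $\lambda_d$ lies in an open neighborhood of $\lambda$. The supremum of $\lsc(h)-\log\lambda(e^h)$ over bounded continuous $h$ is $\mathrm{KL}(\lsc\,\|\,\lambda)$ \citep[Lemma~6.2.13]{DZ}. By bounded pointwise approximation, the supremum over $\mathcal{H}$ is the same.

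Next, \eqref{eq:moments} gives $\int t^{2j}\lambda_d(\rd t)\leq(1+2j/d)^j$. Hence all the $\lambda_d$ lie in one compact set. Moreover, if $\lambda([-1,1])<1$, then $\int t^{2j}\lambda(\rd t)>2$ for some $j$. This inequality defines an open neighborhood of $\lambda$ that $\lambda_d$ never enters for large $d$. The upper bound now follows by covering compact sets with finitely many neighborhoods.

For the lower bound, suppose first that $\lambda=e^{-h}\lsc$ is a probability measure with $h\in\mathcal{H}$. Then $\lambda(e^h)=1$ and $\mathcal{I}(\lambda)=\lsc(h)$. Let $\widetilde\PP$ have density proportional to $\lambda_d(e^h)^{-d}$ with respect to $\PP$, and let $\widetilde\lambda_d=e^h\lambda_d/\lambda_d(e^h)$. For $g\in\mathcal{H}$,
\[
\widetilde\EE\big[\widetilde\lambda_d(e^g)^{-d}\big]=\frac{\EE[\lambda_d(e^{g+h})^{-d}]}{\EE[\lambda_d(e^h)^{-d}]}=e^{-d\lsc(g)+o(d)}.
\]
The measures $\widetilde\lambda_d$ also lie in one compact set. The argument for the upper bound thus shows that $\widetilde\lambda_d\to\lsc$, and hence $\lambda_d\to\lambda$, in $\widetilde\PP$-probability. For every open set $O$ containing $\lambda$, \eqref{eq:ldp} then gives
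\[
\PP(\lambda_d\in O)=\EE\big[\lambda_d(e^h)^{-d}\big]\ \widetilde\EE\big[\lambda_d(e^h)^d\,\ind_{\{\lambda_d\in O\}}\big]\geq e^{-d\mathcal{I}(\lambda)-o(d)}.
\]
Finally, any $\lambda$ supported on $[-1,1]$ is a weak limit of measures of this form whose rate is at most $\mathcal{I}(\lambda)$. To construct them, transport $\lambda$ to $[0,1]$ by $\Fsc$, run reflected Brownian motion for a short time, and transport the result back. On $[0,1]$, this produces a smooth positive density. It preserves Lebesgue measure, so it cannot increase the divergence. The rate function is good because it is lower semicontinuous and infinite outside a compact set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $k_x(t)=\{\Phi(t)-\ind_{\{t>x\}}\}/\phi(t)$. Fubini's theorem shows that $q(\Phi(x))-\mu_q=\nu_q(k_x)$ for all $q\in\mathcal{Q}_d^2$. Therefore
\[
E_d(\Phi(x))=\rho(k_x)+Y(k_x).
\]
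The function $k_0$ is odd almost everywhere, so that, locally uniformly in $x$,
\[
\rho(k_x)=\rho(k_x-k_0)=\int_0^x\frac{\sqrt{2d-t^2}}{\pi\phi(t)}\,\rd t=\sqrt{2d}\,q_\infty(\Phi(x))+O(d^{-1/2}).
\]

The Mills ratio is monotone, so $k_x$ has bounded variation, and $k_x(t)=O(1/|t|)$ at infinity. Put $v_d=\sqrt{2d}/\pi$. The density of $\rho/v_d$ is at most $1$ and tends to $1$ pointwise, whence $\rho(k_xk_{x'})/v_d\to\int k_xk_{x'}\,\rd t$. By Lemma~\ref{lem:Y}(a), the finite-dimensional laws of $Y(k_x)/\sqrt{v_d}$ converge to those of $\int k_x\,\rd W$.

For tightness on an interval $[-c,c]$, let $\eta(x)=\int_0^x\rd Y$. The processes $\eta/\sqrt{v_d}$ are tight in $C([-c,c])$ by Lemma~\ref{lem:Y}(c), and
\[
Y(k_x)=Y(k_0)+\frac{\eta(x)}{\phi(x)}-\int_0^x\frac{t\,\eta(t)}{\phi(t)}\,\rd t .
\]
Hence $Y(k_x)/\sqrt{v_d}$ converges in law in $C([-c,c])$. It remains to observe that
\[
\sqrt{d/2}\ U_d=\frac{d}{G_d}\,\frac{E_d}{\sqrt{2d}},\qquad\frac{d}{G_d}=1+O_\PP(d^{-1/2}),\qquad\sqrt{\frac{2d}{v_d}}=(2\pi^2d)^{1/4}.\qedhere
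\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
If $q\in\mathcal{Q}_d^2$ and $\mu_q=0$, the Hermite expansion of $q\circ\Phi$ gives
\[
\|P_q\|^2/d\leq\int_0^1q^2\leq\|P_q\|^2.
\]
Gaussian hypercontractivity states that $\|p^2\|\leq3^m\|p\|^2$ when $\deg p\leq m$ \citep[Theorem~5.10]{Janson}. Since $P_q$ is a sum of two such squares, $\|P_q\|\leq3^m\sigma_q$. This proves the upper bound.

For the lower bound, let $v=H_m^2=\sum_{j=0}^m\binom mj\binom{2j}{j}^{1/2}H_{2j}$. Then
\[
\|v\|^2\geq\frac1d\sum_{j=0}^m\binom mj^24^j\geq\frac{9^m}{d^2},
\]
by the Cauchy--Schwarz inequality. As in the proof of Lemma~\ref{lem:log}, the coordinate $\tau=\int P_{E_d}v\phi/\|v\|^2\geq0$ has a density bounded by $1$. With probability at least $1-1/d$, one thus has $\|P_{E_d}\|\geq\tau\|v\|\geq3^m/d^2$, and so $\int_0^1U_d^2\geq3^{d-1}/(d^5G_d^2)$. The claim follows because $G_d/d\to1$ in probability.
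\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Write $X_j=U_d(\Phi(Z_j))$, where the $Z_j$ are iid standard normal and independent of $(U_d,G_d)$. Let $\Phi_N$ be their empirical distribution function. Then
\[
\widehat q(p)=U_d(1/2)+\int\big(\ind_{\{p>\Phi_N(x)\}}-\ind_{\{x<0\}}\big)P_{U_d}(x)\,\rd x.
\]
The function $\iota(r)=\int_r^1\Phi^{-1}(p)\,\rd p=\phi(\Phi^{-1}(r))$ is concave on $[0,1]$ and vanishes at both ends. Fubini's theorem gives
\[
\widehat\sigma=\frac{\nu(w_N)}{G_d},\qquad w_N(x)=\frac{\iota(\Phi_N(x))}{\iota(\Phi(x))}.
\]
By Jensen's inequality, $\EE w_N(x)\leq1$. Concavity also gives $|\iota(r')-\iota(r)|\leq\iota(r)|r'-r|/\min\{r,1-r\}$. Consequently,
\begin{equation}\label{eq:w}
\EE|w_N(x)-1|\leq\min\big\{2,\ (N\Phi(-|x|))^{-1/2}\big\}.
\end{equation}

Let $J=[-\sqrt{2\log N},\sqrt{2\log N}]$ and $J_\e=(1-\e)J$ for $\e\in(0,1)$. With probability tending to $1$, all the $Z_j$ lie in $J$, in which case $w_N$ vanishes outside $J$. On $J_\e$, the bound \eqref{eq:w} tends to $0$ uniformly. The density of $\rho$ is nonincreasing in $|x|$, so $\rho(J\setminus J_\e)\leq\e\rho(J)$. Finally, $\rho(J)\geq\sqrt d/C$, so Lemma~\ref{lem:Y}(b) gives $\EE|Y(J')|=o(\rho(J))$ uniformly over the intervals $J'\subseteq J$. Since $w_N$ and $\nu$ are independent, it follows that
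\[
\EE\int_J|w_N-1|\,\rd\nu\leq\{2\e+o(1)\}\rho(J),\qquad\EE|\nu(J)-\rho(J)|=o(\rho(J)).
\]
As $\e$ is arbitrary, $\nu(w_N)/\rho(J)\to1$ in probability. The theorem now follows from $G_d/d\to1$ and $\rho(J)/d=2\Fsc(\sqrt{(\log N)/d})-1$.
\end{proof}

\end{document}
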